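# Polynomial-Size Linear Programs for Polynomially Solvable Linear-Parametric Problems: Exact for One Parameter, Approximate for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-parametric optimization problem may need exponentially many solutions to cover its parameter set. For maximization problems with two parameters and non-negative optimal values, Nemesch, Ruzika, Thielen, and Wittmann showed that this is true even for approximate coverage. We overcome these bounds by replacing the list of solutions with a parametric linear program that reproduces the optimal value function.

We assume that the problem can be solved exactly in polynomial time for each fixed parameter vector, with objective vectors of polynomial encoding length. For one parameter, we compute in polynomial time a parametric linear program with exactly the same optimal value function. For maximization problems with two parameters and non-negative optimal values, we compute one that is correct up to a factor $1-\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. We also show that a family of rational polygons with vertices of polynomial encoding length has polynomial extension complexity if and only if its support functions have Boolean circuits of polynomial size.

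The main tool is a hash family of polynomial size whose collision bound has a linear programming certificate of polynomial size. The degrees of our polynomials are very large.

## 1 Introduction

Parametric optimization asks how the optimum of a problem changes with data that are not known in advance. The customary answer is a list of solutions that contains a good one for every value of the data. Such a list can be exponentially long even if each individual problem is easy. In this article, we ask whether a short linear program can take its place.

An instance $\Pi=(\Lambda,X,f)$ of a *linear-$p$-parametric maximization problem* consists of a rational polyhedron $\Lambda\subseteq\mathbb R^p$, a set $X$, and a map $f:X\to\mathbb R^{p+1}$. For $\lambda\in\Lambda$, we write
$$F_\lambda(x)=(\lambda,1)^{\mathsf T}f(x),\qquad F^*(\lambda)=\max_{x\in X}F_\lambda(x).$$
A *$(1-\varepsilon)$-approximation set* contains, for each $\lambda\in\Lambda$, a solution of value at least $(1-\varepsilon)F^*(\lambda)$.

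**Definition 1.** An *extended formulation* of a set $D$ is a linear system with $D=\{u:\exists y\ \ Au+By\le b\}$. A *$(1-\varepsilon)$-model* of $\Pi$ is a rational extended formulation of a set $D\subseteq\mathbb R^{p+1}$ such that
$$(1-\varepsilon)F^*(\lambda)\ \le\ \max_{u\in D}\,(\lambda,1)^{\mathsf T}u\ \le\ F^*(\lambda)\qquad\text{for all }\lambda\in\Lambda .$$
For $\varepsilon=0$, the model is called *exact*.

Thus, a model is one linear program whose constraints do not depend on $\lambda$ and whose objective is affine in $\lambda$. It describes objective vectors rather than solutions. Every finite approximation set yields a model, namely the convex hull of its images.

Optimal solution sets can be exponentially large already for $p=1$ [5, 15]. Approximation sets of polynomial cardinality exist for fixed $p$ under sign conditions [2, 7, 11]. Nemesch, Ruzika, Thielen, and Wittmann [16] show that it suffices to have $F_\lambda(x)\ge0$ for all $x$ and $\lambda$. They also show that $F^*\ge0$ does not suffice: for $p=2$, every approximation set may then be exponentially large [16, Theorem 12]. Their hard instances, however, are small linear programs, so they are their own exact models. This raises the question of whether every tractable problem of this kind has a small model.

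The question leads to the *extension complexity* of polygons, that is, the least number of inequalities in an extended formulation [22]. It is $O(\log n)$ for the regular $n$-gon [3, 9], $O(\sqrt n)$ for $n$-gons inscribed in a circle [14], and $O(n^{2/3})$ for all $n$-gons [21]. A counting argument gives $n$-gons with $O(\log n)$-bit coordinates that need $\Omega(\sqrt{n/\log n})$ inequalities [9]. For our purposes $n$ is exponential, so any useful bound must exploit that the polygon comes from an efficient algorithm.

In unbounded dimension, an efficient algorithm is not enough, as the matching polytope shows [19]. The closest positive results change the notion of formulation. Avis, Bremner, Tiwary, and Watanabe [1] simulate polynomial-time algorithms by linear programs whose objective encodes the bits of the input. Hrubeš [12] bounds the non-negative rank of a slightly shifted Hamming distance matrix by circuit size. The recent preprint [23] shows that a *difference of two* small linear programs captures every polytope with short vertices and polynomial-time optimization; see [4] for such differences in the case of polygons. We show that, in the plane, one linear program is enough.

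## 2 Our Contribution

All parametric results assume a polynomial-time exact oracle and objective vectors of polynomial encoding length (Assumption 1).

Our main result is that, for $p=1$, an exact model can be computed in polynomial time (Theorem 9). Hence parametric linear programming realizes the optimal value functions of all such problems with polynomial overhead. For $p=2$ and $F^*\ge0$, we compute a $(1-\varepsilon)$-model in fully polynomial time (Theorem 10). This is the class for which [16] rules out short lists. Table 1 compares the two kinds of output.

| Maximization under Assumption 1 | Lists of solutions | Models |
|---|---|---|
| fixed $p$, approximate, all $F_\lambda(x)\ge0$ | polynomial [16] | polynomial [16] |
| $p=1$, exact, arbitrary signs | exponential [15] | **polynomial** |
| $p=2$, approximate, $F^*\ge0$ | exponential [16] | **polynomial** |

*Table 1: Worst-case output sizes. The bold entries are proved here.*

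We also characterize the families of polygons with short rational vertices that have polynomial extension complexity: they are those whose support functions have polynomial-size circuits (Theorem 11). For example, every image of a matching polytope under a rational linear map to the plane has extension complexity polynomial in the encoding length of the graph and the map. We are not aware of an earlier polynomial bound even in this case.

The proof has three parts. Section 4 describes a convex function by an exponentially large linear system with sparse solutions. Section 5 constructs hash functions whose collision bound holds for every locally consistent family of measures. Section 6 uses them to compress the system without error.

Several ingredients come from other areas. Locally consistent measures are those of the Sherali–Adams hierarchy [20]. Using low-degree extensions to keep errors from multiplying along a computation goes back to refereed games [8] and no-signaling proofs [13]. Storing a sparse vector in hash tables is standard in sketching [6], and our reuse of a random seed is in the spirit of [17]. The main new ingredients are the system in Section 4, its exact compression, and the construction in Section 5 that keeps the hash family and its certificate polynomial.

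## 3 Preliminaries

We write $\langle\cdot\rangle$ for encoding length and $\operatorname{avg}$ for the uniform average. Logarithms are binary. Circuits are Boolean with fan-in at most two, and their size counts all wires. We use the standard fact that a polynomial-time algorithm can be turned into a circuit for a given input length in polynomial time.

Intersections and affine preimages of extended formulations are again extended formulations. If $K=\{w:\exists y\ Aw+By\le b\}$ is non-empty, linear programming duality gives
$$u^{\mathsf T}w\le\theta\ \ \forall w\in K\quad\Longleftrightarrow\quad\exists \upsilon\ge0:\ A^{\mathsf T}\upsilon=u,\ B^{\mathsf T}\upsilon=0,\ b^{\mathsf T}\upsilon\le\theta .\tag{1}$$

### 3.1 Assumptions

**Assumption 1.** For every instance $\Pi$ of the problem, $\Lambda$ is non-empty and the following hold.

(a) A finite set $X_{\mathrm{pol}}\subseteq X$ contains an optimal solution for each $\lambda\in\Lambda$. The images of its elements are rational, with encoding length bounded by a fixed polynomial in $\langle\Pi\rangle$.

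(b) An oracle, given a rational $\lambda\in\Lambda$, returns $f(x)$ for an optimal $x\in X_{\mathrm{pol}}$ in time polynomial in $\langle\Pi,\lambda\rangle$.

### 3.2 Polyhedral Characterization

For a finite non-empty set $Y$ and a polyhedral cone $W$, let
$$\sigma_Y(w)=\max_{u\in Y}w^{\mathsf T}u,\qquad D(Y,W)=\{u: w^{\mathsf T}u\le\sigma_Y(w)\text{ for all }w\in W\}.$$
If $W$ is the whole space, then $D(Y,W)=\operatorname{conv}Y$.

For an instance $\Pi$, we take $Y=f(X_{\mathrm{pol}})$ and let $W$ be the closure of the cone generated by $\Lambda\times\{1\}$, as in [16, Section 5]. Then $\sigma_Y(\lambda,1)=F^*(\lambda)$ and $Y\subseteq D(Y,W)$. Hence every rational extended formulation of $D(Y,W)$ is an exact model.

The oracle finds a maximizer of $w^{\mathsf T}u$ over $Y$ for every rational $w\in W$. If $w_{p+1}>0$, we rescale $w$. If $w=(r,0)$, we call the oracle at $\lambda^0+Rr$, where $\lambda^0\in\Lambda$ has polynomial encoding length. Distinct values of $w^{\mathsf T}u$ on $Y$ differ by at least $2^{-\mathrm{poly}\langle\Pi,w\rangle}$, and $|(\lambda^0,1)^{\mathsf T}u|\le2^{\mathrm{poly}\langle\Pi\rangle}$. So a number $R$ of polynomial encoding length suffices.

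## 4 The Construction for a Convex Function

For $\varphi:[0,1]\to\mathbb R$, let
$$\mathcal L(\varphi)=\{(\ell(0),\ell(1)):\ \ell\text{ affine},\ \ell\le\varphi\text{ on }[0,1]\}.$$
All our formulations are obtained from the following theorem.

**Theorem 1.** *Let $\varphi$ be the maximum of finitely many affine functions whose coefficients have numerators and denominators of absolute value at most $2^L$, where $L\ge1$. Put $k=8L+5$ and $N=2^k$. Given a circuit of size $s\ge L$ that computes $\varphi(z/N)$ for all integers $0\le z\le N$, a rational extended formulation of $\mathcal L(\varphi)$ can be constructed in time $s^{O(1)}$.*

Informally, we check $\ell\le\varphi$ by repeated bisection and pass lower bounds on $\varphi-\ell$ from coarse points to finer ones. Each point has a default lower bound. For any given $\ell\le\varphi$, the default is valid at all but polynomially many points, so only the exceptions have to be stored. The next theorem shows that a small linear program can store them.

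**Definition 2.** A *block of complexity $s$* in the variables $(y_v)_{v\in\{0,1\}^n}$ is a system
$$\sum_{j=1}^3a_j(z)\,y_{\pi_j(z)}\le c(z)\qquad(z\in\{0,1\}^n).$$
Here the $\pi_j$ are permutations of $\{0,1\}^n$, and the coefficients are integers with $c(z)\ge1$ and $|a_j(z)|\le c(z)$. The maps $a_j,c,\pi_j,\pi_j^{-1}$ are given by circuits of total size at most $s$.

**Theorem 2.** *Given at most $s$ blocks of complexity $s$ in the same variables, and two indices $v_0,v_1$, one can construct in time $s^{O(1)}$ a rational extended formulation of a set $Q\subseteq\mathbb R^2$ such that:*

(a) *Every point of $Q$ equals $(y_{v_0},y_{v_1})$ for a real solution $y$ of all blocks.*

(b) *If a solution $y$ of all blocks has entries in $[0,1]$, at most $s$ of them non-zero, then $(y_{v_0},y_{v_1})\in Q$.*

We prove Theorem 2 in Section 6. Here we derive Theorem 1 from it.

### 4.1 The Default Bounds

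The breakpoints of $\varphi$ in $(0,1)$ have denominators at most $2^{4L+1}$. From now on, we rescale the domain to $[0,N]$. The breakpoints are then at distance at least $8$ from each other and from the endpoints. The sum of all slope jumps is at most $2^{3L+1}$ times the smallest one.

The *nodes* are the integers in $[0,N]$ and the breakpoints. The nodes $0$ and $N$ have *level* $k$. Any other integer node has level $j$ if it is an odd multiple of $2^j$.

For an integer node $z$ of level $j$, let $\kappa_z$ be the sum of the slope jumps in its *window* $(z-2^j,z+2^j)$, and put
$$\omega_z=(j+1)\,2^j\kappa_z .$$
If $j<k$, the *parents* of $z$ are $z^\pm=z\pm2^j$. A non-integer breakpoint $t$ has parents $t^-=\lfloor t\rfloor$ and $t^+=\lceil t\rceil$, and we put $\omega_t=0$.

For each node $t\ne0,N$, write $t=\alpha_tt^-+\beta_tt^+$ with $\alpha_t+\beta_t=1$, and let
$$\Delta_t=\alpha_t\varphi(t^-)+\beta_t\varphi(t^+)-\varphi(t)\ge0 .$$

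**Lemma 3.** *Every node $t\ne0,N$ satisfies $\omega_t+\Delta_t\le\min\{\alpha_t\omega_{t^-},\ \beta_t\omega_{t^+}\}$.*

*Proof.* Let $t$ be an integer of level $j$. Then $\alpha_t=\beta_t=\frac12$ and $\Delta_t\le2^j\kappa_t$. Each parent has level at least $j+1$, so its window contains that of $t$. Therefore,
$$\tfrac12\omega_{t^\pm}\ge(j+2)2^j\kappa_t\ge\omega_t+\Delta_t.$$
If $t$ is a non-integer breakpoint with jump $\kappa$, then $\Delta_t=\alpha_t\beta_t\kappa$ and $\omega_{t^\pm}\ge\kappa$. ∎

### 4.2 A System with Sparse Solutions

We introduce a variable $y_z$ for each integer node and abbreviate $\psi_z=\omega_z(1-y_z)$. For non-integer nodes, we put $\psi_t=0$. Consider the system
$$y_z\le1\quad(z\text{ an integer node}),\qquad\psi_t+\Delta_t\le\alpha_t\psi_{t^-}+\beta_t\psi_{t^+}\quad(t\ne0,N).\tag{2}$$

**Lemma 4.** *Let $\ell$ be affine and $g=\varphi-\ell$.*

(a) *If (2) has a solution with $\psi_0\le g(0)$ and $\psi_N\le g(N)$, then $g\ge0$ on $[0,N]$.*

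(b) *If $g\ge0$ on $[0,N]$, there is such a solution with entries in $[0,1]$, of which $O(L^3)$ are non-zero.*

*Proof.* Since $\ell$ is affine,
$$g(t)+\Delta_t=\alpha_tg(t^-)+\beta_tg(t^+).\tag{3}$$

For (a), induction from parents to children gives $\psi_t\le g(t)$ at every node. Since $\psi_t\ge0$ and $g$ is affine between consecutive nodes, we obtain $g\ge0$.

For (b), choose $y_z\in[0,1]$ such that $\psi_z=\min\{g(z),\omega_z\}$, with $y_z=0$ if $\omega_z=0$. Then $\psi_t=\min\{g(t),\omega_t\}$ at all nodes. If $\psi=g$ at both parents of $t$, the inequality for $t$ follows from (3). Otherwise $\psi=\omega$ at one parent, and the inequality follows from Lemma 3 and $\psi\ge0$.

It remains to count the *active* nodes, those with $y_z>0$ or, equivalently, $g(z)<\omega_z$. Fix a level $j<k$ and a minimizer $t^*$ of $g$. The windows of level $j$ are disjoint, so at most one contains $t^*$. Let $z_1<z_2<\cdots$ be the active nodes of level $j$ whose windows lie to the right of $t^*$. Put $\Sigma_i=\kappa_{z_1}+\dots+\kappa_{z_i}$, and note that $\Sigma_1>0$.

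The slope of $g$ on $(z_i-2^j,z_i)$ is at least $\Sigma_{i-1}$. Hence
$$2^j\Sigma_{i-1}\le g(z_i)<k\,2^j\kappa_{z_i},$$
which gives $\Sigma_i>(1+1/k)\Sigma_{i-1}$. As $\Sigma_i\le2^{3L+1}\Sigma_1$, there are $O(kL)$ such nodes. The left side is symmetric. Summing over the levels gives $O(k^2L)=O(L^3)$. ∎

*Proof of Theorem 1.* In the variables $y$, the inequality for $t$ reads
$$\alpha_t\omega_{t^-}y_{t^-}+\beta_t\omega_{t^+}y_{t^+}-\omega_ty_t\ \le\ \alpha_t\omega_{t^-}+\beta_t\omega_{t^+}-\omega_t-\Delta_t ,$$
where the third term on the left is absent for non-integer $t$. By Lemma 3, the right-hand side is at least the absolute value of each coefficient.

Index the variables by the residues modulo $2N$. We use one block for each level $j<k$, one for the non-integer breakpoints (indexed by $\lfloor t\rfloor$), and one for the bounds $y_z\le1$. All permutations are translations. We clear denominators in each row, and we replace unused and identically zero rows by $0\le1$.

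The coefficients have circuits of size $s^{O(1)}$. Indeed, the second difference of $\varphi$ at an integer $0<z<N$ is positive exactly if $(z-1,z+1)$ contains a breakpoint. In that case, the two adjacent affine pieces can be read off from the values at $z-2,z-1$ and at $z+1,z+2$. This yields the breakpoints and one-sided slopes near any integer, and each $\kappa_z$ is a difference of two such slopes.

Apply Theorem 2 with the indices $0$ and $N$, and with a sufficiently large polynomial in $s$ in place of $s$. By Lemma 4, we have $\ell\le\varphi$ if and only if some $(y_0,y_N)\in Q$ satisfies
$$\ell(z)\le\varphi(z)-\omega_z(1-y_z)\qquad\text{for }z\in\{0,N\}.$$
This is the required formulation. ∎

## 5 Hash Functions with Local Certificates

A small linear program cannot describe all distributions on long vectors, but it can describe consistent distributions on short pieces of them. We need hash functions that rarely collide even in this weaker sense.

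### 5.1 Pseudo-Measures

Let $\mathbb F$ be a prime field with $q$ elements and let $E=\mathbb F^S$. Subsets of $E$ are called *events*. A *view* is a linear space of linear forms on $E$. An event *depends on* a view if membership in it is determined by the values of these forms. Given a family $\mathcal V$ of views, an event is *$d$-local* if it depends on a sum of at most $d$ members of $\mathcal V$.

**Definition 3.** A *pseudo-measure $\mu$ of degree $d$* assigns to each sum $V$ of at most $d$ members of $\mathcal V$ a non-negative measure on the $q^{\dim V}$ value patterns of $V$. The measures of any two sums $V,V'$ must induce the same measure on the patterns of $V\cap V'$.

Thus, $\mu(A)$ is well defined for every $d$-local event $A$. We write $|\mu|=\mu(E)$. The pseudo-measures form a polyhedral cone given by non-negativity and explicit linear equations. Three rules follow directly from the definition.

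- A pointwise linear inequality between indicator functions remains true under $\mu$, provided that all its events depend on one common sum of $d$ views.
- If $A$ is $e$-local, the *restriction* $\mu_A=\mu(A\cap\cdot)$ is a pseudo-measure of degree $d-e$, and $\mu_A\le\mu$.
- Let $\tau:E\to E$ be affine. If the views of $\mu$ include the pullbacks of the members of $\mathcal V$ under the linear part of $\tau$, then $A\mapsto\mu(\tau^{-1}A)$ is a pseudo-measure for $\mathcal V$ of the same degree.

The view of a linear map is the span of its components.

**Theorem 5.** *Let $M\ge32$ be a power of two, let $q$ be a prime with $16M^2\le q\le32M^2$, and let $S\le M^M$. In time $M^{O(M)}$, one can construct a list $\mathcal H$ of linear maps $E\to\mathbb F^{O(M)}$ and a family $\mathcal V$ of views of dimension $O(M)$ with the following properties. The family $\mathcal V$ contains the views of all coordinates and of all $h\in\mathcal H$. Every pseudo-measure $\mu$ of degree $3$ satisfies*
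$$\operatorname*{avg}_{h\in\mathcal H}\ \mu\big(\{b\in E: b_i\ne0,\ h(b)=0\}\big)\le q^{-M}|\mu|\qquad(i=1,\dots,S).$$

Taking $\mu$ to be a point mass shows, in particular, that two distinct vectors collide under at most a $q^{-M}$ fraction of $\mathcal H$.

A natural attempt is to evaluate the multilinear extension of $b$ at a random point. For inverse-polynomial error, this uses $S^{\Theta(\log S)}$ points. We avoid this cost in two steps. First, we allow unlucky random symbols to be skipped. This shortens a vector with very small error from a short seed. Second, we shorten the vector repeatedly with the same seed.

### 5.2 One Shortening Step

Let $m\le M$ be a power of two. An *$m$-array* $P$ is a family of linear forms $P_i$ on $E$, indexed by $i\in\{0,\dots,M-1\}^m\subseteq\mathbb F^m$. Interpolation extends it to linear forms $\hat P(r)$, $r\in\mathbb F^m$, that are polynomials of degree less than $M$ in each coordinate of $r$.

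For $\chi\in\mathbb F^{2m}$, let $R_\chi P$ be the list of the $\binom{2m}m\le4^m$ forms
$$\hat P(\chi_{t_1},\dots,\chi_{t_m}),\qquad 1\le t_1<\dots<t_m\le2m .$$
A *seed* is a vector $\xi\in\mathbb F^{32M}$. We cut it into $16M/m$ consecutive *chunks* of length $2m$.

Suppose that $P_i(b)\ne0$. The following search tries to find a chunk $\chi$ and an entry of $R_\chi P$ that is non-zero at $b$. It treats the chunks in turn. For each chunk, it starts at $r=i$ and reads the symbols of the chunk in order. If $l$ symbols of this chunk have been accepted, it forms $r'$ by putting the next symbol into coordinate $l+1$ of $r$. If $\hat P(r')(b)\ne0$, it *accepts* the symbol and moves to $r'$. Otherwise, it *rejects* the symbol and stays at $r$. The search *succeeds* once it has accepted $m$ symbols of one chunk, and it *fails* if this never happens.

For fixed $P,i,\xi$, the search is a binary decision tree. Each node corresponds to an event, and the root corresponds to $\{P_i\ne0\}$. The *search views* of $P$ are:

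- for every $i$, $\xi$, and node, the span of $P_i$ and the forms tested on the way to that node;
- for every axis-parallel line in $\mathbb F^m$, the span of the forms $\hat P(r)$ on that line.

There are $q^{O(M)}$ search views. Their dimensions are at most $32M+1$ and $M$, respectively. Let $\operatorname{fail}_\nu(P,i,\xi)$ denote the sum of the $\nu$-masses of the failing leaves.

**Lemma 6.** *Let $\nu$ have degree $2$ for a family that contains the search views of $P$. Then, for all $i$:*

(a) *For every seed $\xi$,*
$$\nu(P_i\ne0)\le\operatorname{fail}_\nu(P,i,\xi)+\sum_{\chi\text{ chunk of }\xi}\ \sum_{e\in R_\chi P}\nu(e\ne0).$$

(b) $\operatorname{avg}_\xi\operatorname{fail}_\nu(P,i,\xi)\le q^{-8M}|\nu|$.

*Proof.* (a) The two children of a node have the same view and partition the event of the node. Hence, under any pseudo-measure of degree $1$, the masses of the leaves add up to that of the root.

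Apply this first to $\nu$. Then apply it to the restriction of $\nu$ to $\{e\ne0\}$, for each entry $e$. It follows that the successful leaves that end at $e$ have total mass at most $\nu(e\ne0)$.

(b) A failing leaf is described by a string of $32M$ decisions, at least $16M$ of which are rejections. The set of these strings does not depend on $\xi$. Fix one of them. Let $A_t$ be the event that $P_i\ne0$ and the first $t$ decisions are as prescribed. It is determined by $\xi_1,\dots,\xi_t$, and $A_t\subseteq A_{t-1}$.

Suppose that decision $t$ is a rejection, and fix $\xi_1,\dots,\xi_{t-1}$. For $b\in A_{t-1}$, the value at the current point $r$ is non-zero. Along the line through $r$ on which the next test is made, $\hat P(\cdot)(b)$ is therefore a non-zero polynomial of degree less than $M$. Thus, pointwise,
$$\sum_{\xi_t\in\mathbb F}\mathbf 1_{A_t}\le M\,\mathbf 1_{A_{t-1}} .$$
This inequality involves one node view and one line view, so $\operatorname{avg}_{\xi_t}\nu(A_t)\le(M/q)\,\nu(A_{t-1})$.

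Averaging over $\xi_{32M},\dots,\xi_1$ in this order bounds the mean mass of the leaf by $(M/q)^{16M}|\nu|$. There are at most $4^{16M}$ strings, and $4M/q\le q^{-1/2}$. ∎

### 5.3 The Hash Family

Algorithm 1 defines a linear map for each triple of seeds, and $\mathcal H$ is the list of these $q^{96M}$ maps. Lists are turned into arrays in a fixed way, padding with zero forms.

> **Algorithm 1: The map for the seeds $\xi,\xi',\xi''$**
>
> 1. Start with one $M$-array $P^0$ that contains the coordinates $b_1,\dots,b_S$.
> 2. For $m=M,M/2,\dots,2$: replace each current $m$-array $P$ by the $(m/2)$-arrays $R_\chi P$, one for each chunk $\chi$ of $\xi$ of length $2m$.
> 3. Collect all entries in one $m'$-array $P'$, where $m'$ is the power of two with $3\log M\le m'<6\log M$.
> 4. Collect the entries of $R_\chi P'$, for all chunks $\chi$ of $\xi'$, in one $16$-array $P''$.
> 5. Output the entries of $R_\chi P''$, for all chunks $\chi$ of $\xi''$.

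All lists fit into the stated arrays. In Step 2, we have $4^m\le M^{m/2}$. Step 3 collects at most $M(16M)^{\log M}\le M^{3\log M}$ entries. Step 4 collects at most $16M\cdot4^{m'}\le M^{14}$ entries. The output consists of at most $4^{16}M=O(M)$ forms.

*Proof of Theorem 5.* Let $\mathcal F$ consist of all arrays $R_{\chi_t}\cdots R_{\chi_1}P^0$ with $0\le t<\log M$, where $\chi_1,\chi_2,\dots$ are arbitrary vectors of lengths $2M,M,\dots$. This family does not depend on the seeds, and it contains every array to which Step 2 is applied. The lengths add up to less than $4M$, so $|\mathcal F|\le q^{4M}\log M$.

Let $\mathcal V$ consist of the views of all $h\in\mathcal H$ and the search views of all arrays in $\mathcal F$ and of all possible $P'$ and $P''$. The root views of $P^0$ include those of the coordinates. Everything can be computed in time $q^{O(M)}=M^{O(M)}$.

Let $\mu$ have degree $3$, and put
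$$\Phi=\sum_{P\in\mathcal F}\sum_i\operatorname{fail}_\mu(P,i,\xi)+\sum_i\operatorname{fail}_\mu(P',i,\xi')+\sum_i\operatorname{fail}_\mu(P'',i,\xi'').$$
This sum has at most $(|\mathcal F|+2)M^M\le q^{5M}$ terms. In each term, the array does not depend on the seed with which it is searched. Lemma 6(b) therefore gives
$$\operatorname*{avg}_{\xi,\xi',\xi''}\Phi\le q^{-3M}|\mu|.\tag{4}$$

Now fix the seeds and the resulting map $h$. Let $\nu$ be the restriction of $\mu$ to $\{h=0\}$. It has degree $2$, and $\operatorname{fail}_\nu\le\operatorname{fail}_\mu$.

Algorithm 1 has $T=\log M+2$ shortening rounds. Let $m_1,\dots,m_T$ be their values of $m$. Let $\beta_t$ be the largest value of $\nu(e\ne0)$ over the entries $e$ present after round $t$, with $\beta_0$ referring to $P^0$. Then $\beta_T=0$, and Lemma 6(a) gives
$$\beta_{t-1}\le\Phi+16M\cdot4^{m_t}\beta_t .$$
Since $\sum_tm_t\le4M$ and $M\ge32$, we obtain
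$$\mu(b_i\ne0,\ h=0)\le\beta_0\le T(16M)^T4^{4M}\,\Phi\le q^M\Phi .$$
Averaging over the seeds and using (4) completes the proof. ∎

## 6 Compression of the System

We now prove Theorem 2. The vector $y$ is stored in hash tables. Instead of checking every row of a block, we require non-negative slack under every pseudo-measure on the wires of the circuit that generates the rows.

### 6.1 The Linear Program

Consider one block. Divide each row by the power of two that brings $c(z)$ into $[1,2)$. Then, with finite sums of bits,
$$c=1+\sum_{i\ge1}2^{-i}c_i,\qquad a_j=\sum_{i\ge0}2^{-i}(a^+_{j,i}-a^-_{j,i}).\tag{5}$$
Build a circuit with input $z$ that computes these bits and the strings $\pi_j(z)$ on separate wires, and that also applies $\pi_j^{-1}$ to each $\pi_j(z)$. By padding, the circuits of all blocks have the same number $S=s^{O(1)}$ of wires. Let $b(z)\in\{0,1\}^S$ be the vector of wire values.

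For $j=1,2,3$, the *$j$-th ordering* lists the wires as follows:

1. the $n$ wires that carry $\pi_j(z)$;
2. the wires of the circuit for $\pi_j^{-1}$;
3. the input wires, regarded as copies of the outputs of that circuit;
4. all remaining wires, in topological order.

In each ordering, every wire after the first $n$ is given by a *rule*. This is a Boolean function of at most two earlier wires, and it holds for all $b(z)$.

Let $M\ge32$ be the least power of two with $M^M\ge4000Ss^4$. Then $M^{O(M)}=s^{O(1)}$. Take $q$, $\mathcal H$, and $\mathcal V$ from Theorem 5, and put
$$\eta=4Sq^{-M}\le\frac1{1000s^4}.$$

For $0\le t\le S$, let $\tau_{j,t}:E\to E$ list the first $t$ wires of the $j$-th ordering, followed by zeros. From now on, the views are the pullbacks of $\mathcal V$ under all $\tau_{j,t}$. Write $h_j=h\circ\tau_{j,n}$. Padding strings with zeros, we have $h_j(b(z))=h(\pi_j(z))$.

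The views of single wires and of the maps $h_j$ are called *basic*. A pseudo-measure of degree $7$ is *admissible* if it gives mass zero to the violation of each rule. The admissible pseudo-measures form a cone $\{\mu\ge0:C\mu=0\}$ that can be constructed in time $s^{O(1)}$.

The linear program has a variable $\zeta_{h,\gamma}$ for each $h\in\mathcal H$ and each possible hash value $\gamma$. These variables are shared by all blocks. They represent the vector
$$\hat y_v=\sum_{h\in\mathcal H}\zeta_{h,h(v)} .$$
For $b\in E$, define $c(b)$ and $a_j(b)$ by replacing each bit in (5) with the indicator that its wire equals $1$. Let
$$\Gamma_\zeta(b)=c(b)-\sum_{j=1}^3a_j(b)\sum_{h\in\mathcal H}\zeta_{h,h_j(b)} .$$
This is a linear combination of indicators of $2$-local events, and we define $\mu[\Gamma_\zeta]$ term by term. For each block, we require
$$\mu[\Gamma_\zeta]\ge0\qquad\text{for all admissible }\mu.\tag{6}$$

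We have $\mu[\Gamma_\zeta]=G(\zeta)^{\mathsf T}\mu$ for an explicit affine map $G$. By Farkas' lemma, (6) holds exactly if $G(\zeta)\ge C^{\mathsf T}\upsilon$ for some vector $\upsilon$. Hence
$$Q=\{(\hat y_{v_0},\hat y_{v_1}):\ \zeta\text{ satisfies (6) for all blocks}\}$$
has a rational extended formulation that can be constructed in time $s^{O(1)}$.

### 6.2 Correctness

The next lemma says that, if the hash of $\pi_j(z)$ is correct, then local events behave almost as they do at $b(z)$. The error is relative to the mass of the event, which is what makes the compression exact.

**Lemma 7.** *Let $\mu$ be admissible, let $A$ depend on at most two basic views, and let $b(z)\notin A$. Then, for each $j$,*
$$\operatorname*{avg}_{h\in\mathcal H}\mu\big(A\cap\{h_j=h(\pi_j(z))\}\big)\le\eta\,\mu(A).$$

*Proof.* Call a wire or a linear map *wrong* at $b$ if its value differs from its value at $b(z)$. Let $I_{h,t}$ be the event that $h\circ\tau_{j,t}$ is not wrong. We have to bound $\operatorname{avg}_h\mu_A(I_{h,n})$.

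The restriction $\mu_A$ has degree $5$. Apply Theorem 5 to its image under $b\mapsto\tau_{j,t}(b-b(z))$. For each wire $i$ among the first $t$, this gives
$$\operatorname*{avg}_h\mu_A(I_{h,t}\cap\{i\text{ wrong}\})\le q^{-M}\mu(A).\tag{7}$$

Let $n\le t<S$. On $I_{h,t}\setminus I_{h,t+1}$, wire number $t+1$ is wrong. So either its rule is violated or one of its at most two predecessors is wrong. This statement involves at most five views. Using (7) and summing over $t$, we get
$$\operatorname*{avg}_h\mu_A(I_{h,n})\le\operatorname*{avg}_h\mu_A(I_{h,S})+2Sq^{-M}\mu(A).$$

Next, let $h'\in\mathcal H$. If $h'\circ\tau_{j',t}$ is wrong, then so is $h'\circ\tau_{j',t-1}$ or the $t$-th wire of the $j'$-th ordering. By induction on $t$, every pseudo-measure $\nu$ of degree $3$ and every basic view $V$ satisfy
$$\nu(V\text{ wrong})\le\sum_i\nu(i\text{ wrong}).$$
On $A$, one of its two basic views is wrong. Taking $\nu$ to be the restriction of $\mu_A$ to $I_{h,S}$ yields
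$$\mu_A(I_{h,S})\le2\sum_i\mu_A(I_{h,S}\cap\{i\text{ wrong}\}).$$
By (7), the average of the right-hand side is at most $2Sq^{-M}\mu(A)$. ∎

*Proof of Theorem 2.* (a) The point mass at $b(z)$ is admissible. For it, (6) is row $z$ of the block, evaluated at $\hat y$. So $\hat y$ solves all blocks.

(b) Let $Z$ be the support of $y$. For each block, let $U=\bigcup_j\pi_j^{-1}(Z)$, so that $|U|\le3s$. Let $Z^*$ consist of $v_0$, $v_1$, and the sets $\pi_j(U)$ for all blocks and all $j$. Then $Z\subseteq Z^*$ and $|Z^*|\le11s^2$.

By the collision bound, the sublist $\mathcal H^*$ of maps that are injective on $Z^*$ contains at least half of $\mathcal H$. We write $\mathbb E$ for the average over $\mathcal H^*$. Lemma 7 holds for $\mathbb E$ with $2\eta$ in place of $\eta$.

For $h\in\mathcal H^*$, put $Y_h(h(v))=y_v$ for $v\in Z^*$, and put $Y_h=0$ elsewhere. Let $\zeta_{h,\gamma}=Y_h(\gamma)/|\mathcal H^*|$ for $h\in\mathcal H^*$, and let $\zeta_{h,\gamma}=0$ otherwise. Then $\hat y=y$ on $Z^*$, so it remains to verify (6).

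Fix a block and an admissible $\mu$. We have $\Gamma_\zeta=\mathbb E_h\Gamma_h$, where
$$\Gamma_h(b)=c(b)-\sum_ja_j(b)\,Y_h(h_j(b)).$$
For $z\in U$, the number $\Gamma_h(b(z))$ is the slack of $y$ in row $z$, and so it is non-negative.

For a second map $g\in\mathcal H^*$, the events
$$B_{g,z}=\{g_1=g(\pi_1(z))\}\qquad(z\in U)$$
are disjoint. Let $O_g$ be the complement of their union. It contains no $b(z)$ with $z\in U$. Put $\rho=\mathbb E_g\mu(O_g)$. We show that $O_g$ contributes almost $\rho$ to $\mu[\Gamma_\zeta]$, while the events $B_{g,z}$ lose only a small multiple of $\rho$.

*Step 1: The contribution of $O_g$.* By (5), $c$ contributes at least $\mu(O_g)$, and the positive coefficients of each $a_j$ add up to at most $2$. The factor $Y_h(h_j)\in[0,1]$ vanishes unless $h_j=h(v)$ for some $v\in Z$. Each such $v$ equals $\pi_j(z)$ for some $z\in U$. Lemma 7 with $A=O_g$ therefore gives
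$$\mathbb E_h\,\mu[\Gamma_h\mathbf 1_{O_g}]\ge(1-12s\eta)\,\mu(O_g).\tag{8}$$

*Step 2: Wrong values on $B_{g,z}$.* Fix $z\in U$ and a basic view $V$. Let $A_g$ be the part of $B_{g,z}$ on which $V$ differs from its value at $b(z)$, and let $\beta=\mathbb E_g\mu(A_g)$. The event $A_g$ contains no $b(z')$ with $z'\in U$. For each $g'\in\mathcal H^*$,
$$\mu(A_g)\le\mu(B_{g,z}\cap O_{g'})+\sum_{z'\in U}\mu(A_g\cap B_{g',z'}).$$
Average over independent $g$ and $g'$. For the first term, use Lemma 7 with $A=O_{g'}$ and random $g$. For the other terms, use it with $A=A_g$ and random $g'$. This gives $\beta\le2\eta\rho+6s\eta\beta$, and hence
$$\beta\le4\eta\rho.\tag{9}$$

*Step 3: The contribution of $B_{g,z}$.* By (5), $\Gamma_h-1$ is a linear combination of $[0,1]$-valued functions, each depending on at most two basic views. The absolute values of the coefficients add up to at most $13$. Each of these functions agrees with its value at $b(z)$ unless one of its views is wrong. By (9),
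$$\mathbb E_g\,\mu[\Gamma_h\mathbf 1_{B_{g,z}}]\ \ge\ \Gamma_h(b(z))\,\mathbb E_g\mu(B_{g,z})-13\cdot2\cdot4\eta\rho\ \ge\ -104\eta\rho.\tag{10}$$

Averaging (8) over $g$, averaging (10) over $h$, and summing over $z\in U$, we obtain
$$\mu[\Gamma_\zeta]\ge(1-12s\eta-312s\eta)\,\rho\ge0 .\qquad∎$$

## 7 Models of Parametric Problems

We first restate Theorem 1 in the notation of Section 3.2.

**Lemma 8.** *There is a constant $c_0$ such that the following holds. Let $Y\subseteq\mathbb Q^2$ be finite and non-empty, and let $W\subseteq\mathbb R^2$ be a rational polyhedral cone. Suppose that $W$ and each point of $Y$ have encoding length at most $L$. Given $W$ and a circuit of size $s\ge L$ that evaluates $\sigma_Y$ at the points of $W$ of encoding length at most $c_0L$, a rational extended formulation of $D(Y,W)$ can be constructed in time $s^{O(1)}$.*

*Proof.* By homogeneity, it suffices to impose $w^{\mathsf T}u\le\sigma_Y(w)$ on the intersections of $W$ with the four sides of $[-1,1]^2$. Each non-empty intersection is a possibly degenerate segment $[w^0,w^1]$. Put $\varphi(t)=\sigma_Y((1-t)w^0+tw^1)$. The affine pieces of $\varphi$ have encoding length $O(L)$. The condition on this segment is $({w^0}^{\mathsf T}u,{w^1}^{\mathsf T}u)\in\mathcal L(\varphi)$, so Theorem 1 applies. ∎

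### 7.1 The Exact Case

**Theorem 9.** *For every linear-$1$-parametric problem that satisfies Assumption 1, an exact model of an instance $\Pi$ can be computed in time polynomial in $\langle\Pi\rangle$.*

*Proof.* Take $Y$ and $W$ from Section 3.2. Convert the algorithm given there for evaluating $\sigma_Y$ into a circuit, and apply Lemma 8. ∎

No sign condition is needed, so negating $f$ gives the same result for minimization.

### 7.2 The Approximation Case

For two parameters, we apply the planar result to the sublevel sets of the optimal value function. Each of them may have exponentially many edges, but only polynomially many levels are needed.

**Theorem 10.** *Consider a linear-$2$-parametric maximization problem that satisfies Assumption 1. Given an instance $\Pi$ with $F^*\ge0$ on $\Lambda$ and a rational $0<\varepsilon<1$, a $(1-\varepsilon)$-model can be computed in time polynomial in $\langle\Pi,\varepsilon\rangle$ and $1/\varepsilon$.*

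*Proof.* Take $Y$ and $W\subseteq\mathbb R^3$ from Section 3.2. By continuity, $\sigma_Y\ge0$ on $W$. Call the non-empty intersections of $W$ with the six facets of $[-1,1]^3$ *pieces*. For each piece $P$, the epigraph
$$\{(w,\tau):w\in P,\ \tau\ge\sigma_Y(w)\}$$
is described by inequalities of polynomial encoding length. Hence we can compute a polynomially bounded $L$ such that the heights of all its vertices lie in $\{0\}\cup[2^{-L},2^L]$.

Let $k=\lceil1/\varepsilon\rceil$ and
$$\Theta=\{0\}\cup\{2^e(1+i/k):\ e,i\in\mathbb Z,\ -L\le e\le L,\ 0\le i<k\}.$$
For each vertex height $\tau$, there is a $\theta\in\Theta$ with $\tau\le\theta\le(1+\varepsilon)\tau$. Define
$$K_{P,\theta}=\{w\in P:\sigma_Y(w)\le\theta\},$$
$$D=\{u: w^{\mathsf T}u\le\theta\text{ for all pieces }P,\ \theta\in\Theta,\ w\in K_{P,\theta}\}.$$

Clearly, $Y\subseteq D$. For $u\in D$, the inequality $w^{\mathsf T}u\le(1+\varepsilon)\tau$ holds at every vertex $(w,\tau)$ of each epigraph. It therefore holds on the whole epigraph. By homogeneity,
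$$\sigma_Y(w)\le\max_{u\in D}w^{\mathsf T}u\le(1+\varepsilon)\sigma_Y(w)\qquad(w\in W).$$
Since $1/(1+\varepsilon)\ge1-\varepsilon$, a rational extended formulation of $D/(1+\varepsilon)$ is a $(1-\varepsilon)$-model.

Each $K_{P,\theta}$ is a polytope in a plane and is described by inequalities of polynomial encoding length. The oracle solves its separation problem: if $w\in P$ and $\sigma_Y(w)>\theta$, a maximizer supplies a violated inequality. For such polytopes, polynomial-time separation implies polynomial-time emptiness testing and linear optimization [10, Theorem 6.4.9].

Lemma 8, applied to the vertex set and the cone $\mathbb R^2$, now gives an extended formulation of each non-empty $K_{P,\theta}$. By (1), we obtain one for the corresponding constraints on $u$. The set $D$ is the intersection of $O(L/\varepsilon)$ such sets. ∎

## 8 Extension Complexity in the Plane

Lemma 8 has a converse. Its proof is the rounding argument of Rothvoß [18].

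**Theorem 11.** *Let $(K_n)$ be a sequence of convex polygons whose vertices are rational and have encoding length polynomial in $n$. The following are equivalent:*

(a) *The extension complexity of $K_n$, with real coefficients allowed, is bounded by a polynomial in $n$.*

(b) *The function $w\mapsto\max_{u\in K_n}w^{\mathsf T}u$, on rational inputs of encoding length at most $l$, has circuits of size polynomial in $n$ and $l$.*

*Proof.* Lemma 8 with $W=\mathbb R^2$ shows that (b) implies (a).

Assume (a). Let $K=K_n$, and let $L$ bound the encoding length of its vertices. Describe the edges by inequalities $e_i(u)\ge0$ with integer coefficients of $O(L)$ bits. By Yannakakis' factorization theorem [22], there are vectors $T_i,U_v\in\mathbb R^r_{\ge0}$, with $r$ polynomial in $n$, such that $e_i(v)=T_i^{\mathsf T}U_v$ for all edges $i$ and vertices $v$. After deleting and rescaling coordinates, each coordinate of $U_v$ has maximum $1$ over the vertices. All entries of the $T_i$ are then at most $2^{O(L)}$.

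The affine functions $\rho_i(u,y)=e_i(u)-T_i^{\mathsf T}y$ span a space of dimension at most $r+3$. Choose among them a basis of maximum volume. By Cramer's rule, every $\rho_i$ is a combination of the basis functions with coefficients in $[-1,1]$.

For $\delta>0$, round the entries of $T_i$ in the basis functions to accuracy $\delta/r$, obtaining functions $\bar\rho_i$. Let $K'$ be the set of all $u$ for which some $y\in[0,1]^r$ satisfies $|\bar\rho_i(u,y)|\le\delta$ for all basis indices $i$. Then
$$K\subseteq K'\subseteq\{u:e_i(u)\ge-2(r+3)\delta\text{ for all }i\}.$$
The centroid $o$ of three vertices satisfies $e_i(o)\ge2^{-O(L)}$ for all $i$. Hence $K'\subseteq o+(1+2^{O(L)}r\delta)(K-o)$.

The maxima of $w^{\mathsf T}u$ over $K$ and $K'$ thus differ by at most $2^{O(L+l)}r\delta$. The former is a rational number with $O(L+l)$ bits. For a suitable power of two $\delta$ with $\log(1/\delta)=O(L+l+\log r)$, it can be recovered from the latter by continued fractions. The system for $K'$ has polynomial encoding length. Building it into a polynomial-time linear programming algorithm gives the required circuit. ∎

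Ben-Tal and Nemirovski [3] approximate the disk with $O(\log(1/\varepsilon))$ inequalities by using its symmetries. A polylogarithmic bound does not need any symmetry.

**Corollary 12.** *Let $\varphi:[0,1]\to\mathbb R$ be convex and $1$-Lipschitz. Suppose that its values at dyadic points can be computed with error $2^{-l}$ in time polynomial in $l$ and the input length. Then, for $0<\varepsilon\le1/2$, there is a convex function within uniform distance $\varepsilon$ of $\varphi$ whose epigraph has an extended formulation of size polynomial in $\log(1/\varepsilon)$.*

*Proof.* Let $N$ be the least power of two with $N\ge3/\varepsilon$. At each point $t=i/N$, compute a dyadic number with $O(\log N)$ bits that is within $N^{-3}/2$ of $\varphi(t)+t^2/N$. The second differences of these numbers are non-negative. Their linear interpolant $\tilde\varphi$ is therefore convex, and $|\tilde\varphi-\varphi|\le3/N$. Theorem 1 gives a formulation of $\mathcal L(\tilde\varphi)$, and (1) turns it into one of the epigraph. ∎

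## 9 Conclusion

With a polynomial-time exact oracle and short objective vectors, every linear-$1$-parametric problem has the same optimal value function as a parametric linear program that can be computed in polynomial time. For maximization with two parameters and non-negative optimal values, the same holds up to a factor $1-\varepsilon$. Under these assumptions, the exponential bound of [16] is thus a limitation of explicit lists and not of linear programs.

Our construction is not practical, since the degrees of its polynomials are enormous. It would be useful to find formulations of moderate size for specific problems such as parametric matching. We also do not settle whether polynomial size can be achieved exactly for two parameters or approximately for three, or whether an approximation oracle suffices in Theorem 10.
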